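\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vcdim}{\operatorname{VC-dim}}
\newcommand{\codim}{\operatorname{codim}}

\newtheorem{prop}{Proposition}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\newtheorem*{mainthm}{Main Theorem}

\title{On the Vapnik-Chervonenkis dimension of balls in normed spaces: a converse to Dudley's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the balls of a $d$-dimensional normed space have Vapnik-Chervonenkis dimension at least $d+1$, and that for $d\geq 3$ equality holds only in Euclidean space. This minimum is rigid: if the VC dimension is $d+k$, then the space has an isometrically Euclidean subspace of codimension at most $(k+1)(k+2)$, whatever the value of $d$. For piecewise smooth norms the codimension is at most $2k+2$, and the factor $2$ is optimal. Among polyhedral norms, the least VC dimension is exactly $\lfloor(3d+1)/2\rfloor$, that of the sup norm.
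\end{abstract}

\section{Introduction}

Every subset $C$ of a set $X$ defines a classifier, which labels each point according to whether it belongs to $C$. A family $\mathcal E$ of subsets of $X$, or \emph{concept class}, \emph{shatters} a finite set $T$ if its members produce all $2^{\#T}$ labellings of $T$. The supremum of the sizes of the shattered sets is the \emph{Vapnik-Chervonenkis dimension} $\vcdim(\mathcal E)$. Since \cite{vc}, it has been the standard measure of the number of examples needed to learn a member of $\mathcal E$.

Let $X$ be a real normed space of dimension $d$, and let $\cB_X$ be the class of its closed balls. Dudley \cite{dudley} proved that $\vcdim(\cB_X)=d+1$ when $X$ is \emph{Euclidean}, that is, when its norm comes from an inner product. Pestov \cite{pestov} raised the possibility that this holds for every norm. It does in the plane \cite{nt,bhusal}, but not in higher dimensions. For $\ell_\infty^d$ the value is $\lfloor(3d+1)/2\rfloor$, as announced by Despr\'es \cite{despres} and proved by G\'omez G\'omez and Kaufmann \cite{gk}. Earlier, Naiman and Wynn \cite{nw} had found $\lfloor 3d/2\rfloor$ translates of a box forming an independent family, disproving a conjecture of Gr\"unbaum \cite{grunbaum}. Nasz\'odi and Taschuk \cite{nt} constructed a convex body in $\R^3$ whose translates have infinite VC dimension. Recently, Bhusal, Do, Merkurjev, Miller and Wojtowytsch \cite{bhusal} obtained the lower bound $5\lfloor d/3\rfloor$ for $\ell_1^d$, and found norms arbitrarily close to the Euclidean one with $\vcdim(\cB_X)=\infty$. They left open whether some norm has $\vcdim(\cB_X)\leq d$.

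Outside the plane, these results concern particular norms. Here we ask what the number $\vcdim(\cB_X)$ says about an arbitrary norm. It turns out that Dudley's value characterizes Euclidean space, and that a value close to it forces the norm to be exactly Euclidean on a subspace of small codimension.

\begin{mainthm}
Let $X$ be a normed space of dimension $d\geq 1$.
\begin{enumerate}
\item $\vcdim(\cB_X)\geq d+1$. For $d\geq3$, equality holds if and only if $X$ is Euclidean.
\item If $\vcdim(\cB_X)=d+k<\infty$, then $X$ has a Euclidean subspace of codimension at most $(k+1)(k+2)$.
\end{enumerate}
\end{mainthm}

No regularity of the norm is assumed. Under a mild assumption we obtain the optimal rate. Call $X$ \emph{piecewise smooth} if the norming functionals of each nonzero vector form a polytope. This covers smooth norms, polyhedral norms, and maxima of finitely many norms of these two kinds. Let $e(X)$ be the largest dimension of a Euclidean subspace of $X$.

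\begin{thmx}\label{thmA}
If $X$ is piecewise smooth, then $\vcdim(\cB_X)\geq \dfrac{3d-e(X)}{2}-1$.
\end{thmx}

Thus the rate $3d/2$ found for cubes in \cite{gk} is a lower bound for every piecewise smooth space without a Euclidean plane. The cube, which has $e(X)=1$, attains the bound of Theorem \ref{thmA} up to an additive $2$. Among polytopes it is an exact minimizer.

\begin{thmx}\label{thmB}
If the unit ball of $X$ is a polytope, then $\vcdim(\cB_X)\geq\lfloor(3d+1)/2\rfloor$.
\end{thmx}

Our starting point is the notion of \emph{degenerate ball}, or ball of infinite radius, which is used for $\ell_\infty^d$ in \cite{gk} and proposed there for study in general normed spaces. Every face of the dual ball gives a degenerate ball, and each suitably independent face of positive dimension lets us shatter one extra point. When such faces run out, we gain further points from the curvature of the sphere, using perturbations of just two balls. When this also becomes impossible, the shadow boundaries of the ball are unions of parallel plane sections, and we show that this forces sections to be ellipses.

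Several ingredients come from elsewhere. The correspondence between faces and limits of balls is known from the theory of horofunctions \cite{walsh}. Characterizations of ellipsoids by flat shadow boundaries go back to Blaschke; see \cite{james}, and see \cite{soltan} for flat intersections of homothetic copies. To treat nonsmooth norms we average over half-spaces of gradients, a device borrowed from kinetic formulations of the eikonal equation (see \cite{bi}).

Section 2 contains the proofs, and Section 3 discusses sharpness.

\section{Proof of main results}

Write $f(x)=\|x\|$, $S$ for the unit sphere, $B^*$ for the dual unit ball, and $\partial f(x)=\{u\in B^*:u(x)=f(x)\}$. A \emph{face} is a nonempty proper face of $B^*$, not necessarily exposed. An \emph{edge} is a face of dimension one, and an \emph{extreme point} is an extreme point of $B^*$ unless stated otherwise. The map $\partial f$ is upper semicontinuous, and $\partial f(x)$ is the convex hull of the limits of $\nabla f(x_n)$ with $x_n\to x$, where the $x_n$ may be confined to any dense set of points of differentiability \cite[\S\S24, 25]{rock}. We fix an auxiliary Euclidean norm $|\cdot|$, with open balls $D(x,r)$. For a symmetric bilinear form $M$, the functional $M(z,\cdot)$ is written $Mz$.

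Real functions $F_1,\dots,F_n$ are \emph{sign-independent} on a set if all $2^n$ patterns of strict signs occur on it. Finitely many points witness this property, so it survives pointwise approximation. If the functions $(c,r)\mapsto f(x_j+c)-r$ are sign-independent on $X\times(0,\infty)$, then the points $x_j$ are distinct and are shattered by $\cB_X$.

Let $\cH$ be the set of functions $h:X\to\R$ for which there are points $p_R$, $R>0$, with
\[
h(c)=\lim_{R\to\infty}\big(f(p_R+c)-R\big)\qquad(c\in X).
\]
The sets $\{h\leq 0\}$ are our degenerate balls. All these functions are $1$-Lipschitz, so the convergence is locally uniform and $\cH$ is closed under pointwise limits. If $h\in\cH$, then $h(\pm c+y)+a$ and $\theta h(c/\theta)$ belong to $\cH$, for $y\in X$, $a\in\R$ and $\theta>0$.

For every face $G$, the function $h_G(c)=\max_{u\in G}u(c)$ belongs to $\cH$. Indeed, if $G'$ is the part of a compact convex set $G\subset X^*$ on which $y\in X$ is maximal, then $h_{G'}(c)=\lim_{R\to\infty}(h_G(Ry+c)-Rh_G(y))$, and every face is reached from $B^*$ in finitely many such steps. In particular, extreme points belong to $\cH$.

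We shall combine sign-independent families in two ways.
\begin{enumerate}
\item[(I)] Suppose that continuous functions are sign-independent on the common kernel of linearly independent functionals $v_1,\dots,v_t$. Then, together with the $v_i$, they are sign-independent on the whole space. It suffices to move each witness slightly.
\item[(II)] Let $U+L=X$. Suppose that $h_1,\dots,h_n\in\cH$ are sign-independent and invariant under translations by $L$, and that continuous functions $F_i$ are sign-independent on $U\cap L$. Then, for small $\theta>0$, the $F_i$ and the $\theta h_j(\cdot/\theta)$ are together sign-independent on $U$. The witnesses are $c+\theta c'$, where $c\in U\cap L$ is a witness for the $F_i$ and $c'\in U$ is one for the $h_j$.
\end{enumerate}
Both remain valid when the continuous functions are defined only on an open set.

\begin{prop}\label{p1}
\begin{enumerate}
\item[(a)] Suppose that $n$ members of $\cH$ are sign-independent on the common kernel of $t$ linearly independent extreme points. Then balls of a single radius shatter $n+t$ points. If $t\geq1$, then $\vcdim(\cB_X)\geq n+t+1$.
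\item[(b)] Let $Y$ be a two-dimensional subspace and $G$ a face whose restriction to $Y$ spans $Y^*$. Then there are three members of $\cH$, invariant under translations by $G^\perp=\bigcap_{u\in G}\ker u$, that are sign-independent on $Y$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Call the functions $h_j$ and the extreme points $v_i$. By (I) they are together sign-independent, and the first claim follows from the definition of $\cH$ on taking $R$ large. If $t\geq1$, the $t+1$ functionals $v_i(c)-r$ and $-v_1(c)-r$ on $X\times\R$ are linearly independent, with common kernel $(\bigcap\ker v_i)\times\{0\}$. By (I), they are sign-independent together with the $h_j(c)-r$. Each of these $n+t+1$ functions is a limit of functions $f(p_R+c)-(R+r)$.

(b) On $Y$, the function $\max(h_G,0)$ is the support function of a convex set spanning $Y^*$, so its gradients span $Y^*$. By homogeneity there are $p,q\in Y$ with $h_G(p)=h_G(q)=1$ at which $h_G|_Y$ is differentiable, with linearly independent gradients. The functions
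\[
h_G(c)-1\qquad\text{and}\qquad h_G(p+q-c)-1
\]
vanish at both $p$ and $q$, and at each of these points their differentials on $Y$ are linearly independent. So they take all four sign patterns arbitrarily near $p$, and also arbitrarily near $q$. As third function take $v(c-\frac{p+q}2)$, where $v$ is an extreme point of $G$ with $v(p-q)\neq0$.
\end{proof}

Say that a subspace $L$ has \emph{gain} $\gamma$ if there are $\codim L+\gamma$ sign-independent members of $\cH$ that are invariant under translations by $L$. Choose $\dim L$ extreme points that are linearly independent on $L$. Their common kernel is a complement of $L$, so Proposition \ref{p1}(a) gives
\begin{equation}\label{gain}
\vcdim(\cB_X)\geq d+\gamma,\qquad\text{and}\quad \vcdim(\cB_X)\geq d+\gamma+1\ \text{ if }L\neq\{0\}.
\end{equation}
For an integer $s\geq2$, say that $L$ is \emph{$s$-rich} if the following two conditions hold.
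\begin{enumerate}
\item[(R1)] The endpoints of every edge are linearly dependent on $L$.
\item[(R2)] If $P\subset L$ is a subspace with $\dim P\leq s$, then every functional of norm one on $P$ is the restriction of an extreme point.
\end{enumerate}

\begin{prop}\label{p2}
For each $s\geq2$ there is an $s$-rich subspace $L$, of some gain $\gamma\geq0$, with $\codim L\leq s\gamma$. If $X$ is piecewise smooth, we can have $\codim L=2\gamma$.
\end{prop}

\begin{proof}
Suppose that $L$ has gain $\gamma$ and that the restriction of a face $G$ to $L$ spans a space of dimension $t\geq2$. We claim that $L\cap G^\perp$ has gain $\gamma+1$. Choose extreme points $v_1,\dots,v_t$ of $G$ that are linearly independent on $L$, and a two-dimensional $Y\subset L\cap\bigcap_{i\geq3}\ker v_i$ on which $v_1,v_2$ are linearly independent. By Proposition \ref{p1}(b) and (I), there are $3+(t-2)=t+1$ members of $\cH$, invariant under $G^\perp$, that are sign-independent on $L$. The claim follows from (II) with $U=X$.

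Start with $L=X$ and $\gamma=0$, and repeat this step for as long as possible with faces of dimension at most $s-1$. If $X$ is piecewise smooth, use edges only. The final $L$ has the stated codimension and satisfies (R1).

To check (R2), let $\varphi\in P^*$ have norm one, and pick $x\in P\cap S$ with $\varphi(x)=1$. Let $u$ be an extreme point of the nonempty compact convex set $\{u\in B^*:u|_P=\varphi\}$, and let $G$ be the face with $u$ in its relative interior. Every member of $G$ takes the value $1$ at $x$. By the choice of $u$, restriction to $P$ is injective on $G$. Hence $\dim G\leq s-1$, and any two distinct members of $G$ are linearly independent on $P$. If $G\neq\{u\}$, the process could have continued with $G$, or in the piecewise smooth case with an edge of the polytope $G$. So $u$ is an extreme point of $B^*$.
\end{proof}

We now turn to curvature. The distributional Hessian of $f$ is a measure $\nabla^2f=M(\cdot)\,\sigma$, where $\sigma=\Delta f\geq0$ and $M(y)$ is a positive semidefinite form of trace one. A pair $(u,M)$ is a \emph{bend} if there is $x\neq0$ in the support of $\sigma$ such that $f$ is differentiable at $x$, $\nabla f(x)=u$, and
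\[
\int_{D(x,\rho)}|M(y)-M|\,d\sigma(y)=o\big(\sigma(D(x,\rho))\big)\qquad(\rho\to0).
\]
By homogeneity we may take $x\in S$. By the Lebesgue-Besicovitch theorem, $(\nabla f(x),M(x))$ is a bend at $\sigma$-almost every point of differentiability.

\begin{prop}\label{p3}
Let $(u,M)$ be a bend, let $M(z,z)>1$, let $\Omega=D(0,3|z|)$, and let $\eps_n\downarrow0$. Along a subsequence, there are functionals $u_n\to u$, numbers $0<\eta_n=o(\eps_n)$ and a convex function $g$ on $\Omega$ with the following properties.
\begin{enumerate}
\item[(a)] For each $a\in\R$ there are points $x_n$ such that, locally uniformly in $c\in\Omega$,
\[
f(x_n+\eps_nc)=1+\eps_nu_n(c)+\eta_n\big(g(c)-a+o(1)\big).
\]
\item[(b)] For all but countably many $t\in[1,2]$, the function $\bar g(c)=\frac12(g(c)+g(-c))$ is differentiable at $tz$, and its differential there is a positive multiple of $Mz$.
\end{enumerate}
\end{prop}

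\begin{proof}
Let $x\in S$ be a point defining the bend. Put $R=3|z|>3$ and $\sigma'=|M(\cdot)-M|\sigma$. Given $\delta>0$, choose $D=D(x,\rho)$ with $\rho<\delta$, $\sigma(\partial D)=0$ and $\sigma'(D)\leq\delta\sigma(D)$. Put $\tau=\sigma+\sigma'/\delta$. By Fubini's theorem,
\[
\lim_{\eps\to0}\frac{\int_D\tau(D(y,R\eps))\,dy}{\int_D\sigma(D(y,\eps))\,dy}=R^d\,\frac{\tau(D)}{\sigma(D)}\leq2R^d .
\]
So for every small $\eps$ some $y\in D$ satisfies $\tau(D(y,R\eps))<3R^d\sigma(D(y,\eps))$. Taking $\eps=\eps_n$ and letting $\delta=\delta_n\to0$ slowly, we obtain points $y_n\to x$. Choose $u_n\in\partial f(y_n)$ and set
\[
\eta_n=\eps_n^{2-d}\sigma(D(y_n,\eps_n)),\qquad g_n(c)=\frac{f(y_n+\eps_nc)-f(y_n)-\eps_nu_n(c)}{\eta_n}.
\]
Then $g_n$ is convex, $g_n\geq0=g_n(0)$, and
\[
\Delta g_n(D(0,1))=1,\quad \Delta g_n(\Omega)\leq3R^d,\quad |\nabla^2g_n-M\Delta g_n|(\Omega)\leq3R^d\delta_n .
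\]
By convexity and integration by parts,
\[
\int_\Omega g_n\leq\int_\Omega\nabla g_n(c)\,c\;dc=\tfrac12\int_\Omega(R^2-|c|^2)\,d\Delta g_n ,
\]
which is bounded. So a subsequence converges locally uniformly on $\Omega$ to a convex $g$. It satisfies $\nabla^2g=M\nu$, where $\nu=\Delta g$ gives positive mass to the closure of $D(0,1)$. Since $f$ is differentiable at $x$, its subgradients near $x$ are close to $u$. Hence $u_n\to u$ and $\eta_ng_n=o(\eps_n)$ on $\Omega$. As $g\not\equiv0$, we get $\eta_n=o(\eps_n)$.

For (a), take $x_n=\lambda_ny_n$ with $\lambda_n=(1-a\eta_n)/f(y_n)\to1$. By homogeneity,
\[
f(x_n+\eps_nc)=1-a\eta_n+\eps_nu_n(c)+\lambda_n\eta_n\,g_n(c/\lambda_n).
\]

For (b), use orthonormal coordinates in which $M$ is diagonal. For $i\neq j$ we have $M_{jj}\partial_i\nu=\partial_j(\partial_i\partial_jg)=0$. If $M$ has rank at least two, it follows that $\nu$ is a positive constant, and $\bar g(c)=\frac\nu2M(c,c)$. Otherwise $M=w\otimes w$ with $|w|=1$ and $w(z)>1$. Then $g(c)$ is the sum of a linear function and $\phi(w(c))$, where $\phi$ is convex and $\phi''([-1,1])>0$. Whenever $\phi$ is differentiable at both points $\pm tw(z)$, the differential of $\bar g$ at $tz$ is $\frac12\big(\phi'(tw(z))-\phi'(-tw(z))\big)w$, a positive multiple of $Mz$.
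\end{proof}

A \emph{system of size $m$} in a subspace $L$ consists of bends $(u_i,M_i)$, $1\leq i\leq m$, and a vector $z\in L$, such that $u_i(z)=0$ for all $i$ and
\[
u_1,\ M_1z,\ \dots,\ u_m,\ M_mz\quad\text{are linearly independent on }L.
\]
We allow $m=0$. With a system we associate the subspaces
\[
U=\bigcap_i\ker u_i,\qquad N=U\cap L,\qquad N_z=N\cap\bigcap_i\ker M_iz .
\]
Thus $U+L=X$ and $\dim N_z=\dim L-2m$. The next two propositions show that a large system gives a large shattered set, and that a largest system gives a Euclidean subspace.

\begin{prop}\label{p4}
Suppose that $L$ is $s$-rich, has gain $\gamma$, and contains a system of size $m$, where $1\leq m\leq s$. Then balls of radius one shatter $d+\gamma+m-1$ points.
\end{prop}

\begin{proof}
Since $M_i$ is positive semidefinite and $M_iz\neq0$, we may rescale $z$ so that $M_i(z,z)>1$ for all $i$. Apply Proposition \ref{p3} to the $m$ bends along a common sequence $\eps_n$, obtaining $u_{i,n}$, $\eta_{i,n}$ and $g_i$. Keeping $\Omega$, replace $z$ by a multiple $tz$ for which part (b) holds for every $i$. Put $w_i=M_iz$ and
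\[
E_i(c)=\bar g_i(c)-\bar g_i(z).
\]
The function $E_i$ is even and vanishes at $\pm z$, where its differential is a positive multiple of $\pm w_i$.

Each nonzero $y\in N_z$ is linearly independent of $z$, because $w_1(y)=0<w_1(z)$. So (R2) gives an extreme point $v$ with $v(z)=0\neq v(y)$. We can therefore choose $\dim N_z$ extreme points that vanish at $z$ and are linearly independent on $N_z$. Let $P$ be their common kernel in $N$. Then $z\in P$ and $N=P\oplus N_z$, so $w_1,\dots,w_m$ are coordinates on $P$.

Let $\pi_z(t)=(t-2)(t-4)\cdots(t-2m+2)$. For $c\in P$, let $\pi_c$ be the polynomial of degree at most $m-1$ with
\[
\pi_c(2i-1)=\pi_z(2i-1)\,w_i(c)/w_i(z)\qquad(1\leq i\leq m).
\]
This identifies $P$ with the space of polynomials of degree at most $m-1$. Since $m\leq s$, there are extreme points $v_1,\dots,v_{m-1}$ such that $v_i|_P$ is a nonzero multiple of $c\mapsto\pi_c(2i)$. The $2m-1$ functions
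\[
E_1,\ v_1,\ E_2,\ v_2,\ \dots,\ v_{m-1},\ E_m
\]
all vanish at $z$ and at $-z$. On $P$, the differential of the $j$th function is $c\mapsto\kappa_j\pi_c(j)$ at $z$ and $c\mapsto(-1)^j\kappa_j\pi_c(j)$ at $-z$, with $\kappa_j\neq0$.

For any signs $\beta_1,\dots,\beta_{2m-1}$, the numbers of sign changes of $(\beta_j)$ and of $((-1)^j\beta_j)$ add up to $2m-2$. One of the two sequences therefore has at most $m-1$ changes, and so equals $(\operatorname{sign}\pi_c(j))$ for some $c\in P$. Hence every sign pattern of our $2m-1$ functions occurs in $P$, either near $z$ or near $-z$.

By (I) we may adjoin the $\dim N_z$ extreme points defining $P$. By (II) we may then adjoin $\codim L+\gamma$ further members of $\cH$. We conclude that $E_1,\dots,E_m$ and certain $h_1,\dots,h_l\in\cH$ are together sign-independent on $U\cap\Omega$, where
\[
l=(m-1)+(\dim L-2m)+(\codim L+\gamma)=d+\gamma-m-1 .
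\]

It remains to pass to actual balls. By the definition of $\cH$ with $R=1/\eps_n$, there are points $p_{j,n}$ with $f(p_{j,n}+\eps_nc)-1=\eps_n(h_j(c)+o(1))$, locally uniformly in $c$. Let $x_{i,n}$ be given by Proposition \ref{p3}(a) with $a=\bar g_i(z)$. Fix $c\in U\cap\Omega$ and $b\in\R^m$. The $u_i$ are linearly independent and $\eta_{i,n}=o(\eps_n)$, so there are $c_n\to c$ with $\eps_nu_{i,n}(c_n)=\eta_{i,n}b_i$ for all $i$. Since $f$ is even,
\[
\frac{f(\pm x_{i,n}+\eps_nc_n)-1}{\eta_{i,n}}\longrightarrow \pm b_i+g_i(\pm c)-\bar g_i(z).
\]
As $b_i$ varies, these two limits range over all pairs with sum $2E_i(c)$. Thus any pair of signs can be obtained by choosing the sign of $E_i(c)$ and then $b_i$. For large $n$, the $2m+l=d+\gamma+m-1$ points $\pm x_{i,n}$, $p_{j,n}$ are therefore shattered by balls of radius one.
\end{proof}

\begin{prop}\label{p5}
Let $L$ be $2$-rich, and let $m$ be the largest size of a system in $L$. Then $e(X)\geq\dim L-2m$.
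\end{prop}

\begin{proof}
Take a system of size $m$, with bends $(u_i,M_i)$ and vector $z_0$. We show that $N_{z_0}$ is Euclidean. By the parallelogram law, it suffices to show that each two-dimensional subspace $P\subset N_{z_0}$ is Euclidean.

For $z$ in a small open neighbourhood $Z$ of $z_0$ in $N$, the same bends form a system with $z$. We can choose vectors $p(z),q(z)\in N_z$, depending smoothly on $z\in Z$, that span a plane $P_z$ with $P_{z_0}=P$. The maximality of $m$ gives the following.
\begin{equation}\label{max}
\begin{gathered}
\text{If $(u,M)$ is a bend, $z\in Z$ and $u(z)=0$,}\\
\text{then $u$ and $Mz$ are linearly dependent on $N_z$.}
\end{gathered}
\end{equation}
For $u\in X^*$ put $J_zu=u(p(z))\,q(z)-u(q(z))\,p(z)$. Note that $u'(J_zu)=0$ exactly when $u$ and $u'$ are linearly dependent on $P_z$.

\medskip
\noindent\emph{Step 1. Let $z\in Z$, $b-a\in P_z$ and $f(a)=f(b)>\min_{a+P_z}f$. If $u(z)>0$ for all $u\in\partial f(a)$, then $u'(z)\geq0$ for all $u'\in\partial f(b)$. The same holds with these two inequalities reversed.}

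The second assertion is the first applied to $-a$ and $-b$. To prove the first, fix $\rho\in C_c^\infty(Z)$ and define
\[
\Xi(u)=\int_{\{z\in N:\ u(z)>0\}}\rho(z)\,J_zu\;dz .
\]
This map is smooth where $u|_N\neq0$. If $\ell(u)$ is the Euclidean norm of $u|_N$, then
\[
\Xi'(u)\xi=\int_{\{z\in N:\ u(z)>0\}}\rho(z)\,J_z\xi\;dz+\frac1{\ell(u)}\int_{N\cap\ker u}\rho(z)\,\xi(z)\,J_zu\;dz .
\]
For symmetric $M$ we have $\operatorname{tr}(J_zM)=0$. So for a bend $(u,M)$ with $u|_N\neq 0$, \eqref{max} gives
\begin{equation}\label{trace}
\operatorname{tr}\big(\Xi'(u)M\big)=\frac1{\ell(u)}\int_{N\cap\ker u}\rho(z)\,M(z,J_zu)\;dz=0 .
\end{equation}

Let $O$ be the open set $\{x:f(x)>\min_{x+N}f\}$. On $O$, the map $\nabla f$ is locally of bounded variation and $\nabla f|_N$ is locally bounded away from zero. By Vol'pert's chain rule \cite[Theorem 3.96]{afp}, the distribution $\operatorname{div}\Xi(\nabla f)$ on $O$ is the sum of two measures:
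\begin{itemize}
\item the measure $\operatorname{tr}(\Xi'(u)M(x))\,\sigma$ on the set of points $x$ where $\nabla f$ has an approximate limit $u$;
\item surface measure on the jump set of $\nabla f$, with density $\mathbf n(\Xi(u^+)-\Xi(u^-))$, where $u^\pm$ are the one-sided limits and $\mathbf n$ is the unit conormal.
\end{itemize}
The blow-up of $f$ at $x$ is $h_{\partial f(x)}$. Hence at a point of the first kind $f$ is differentiable with gradient $u$, and the first measure vanishes by \eqref{trace}. At a jump point, for the same reason, $\partial f(x)$ is the edge $[u^-,u^+]$ and $\mathbf n$ is a multiple of $u^+-u^-$. By (R1), $u^+$ and $u^-$ are linearly dependent on every $P_z$, so both annihilate $\Xi(u^+)$ and $\Xi(u^-)$. The second measure vanishes too.

Thus $\operatorname{div}\Xi(\nabla f)=0$ on $O$ for every $\rho$. Let $\chi_z$ be the indicator function of $\{x:\nabla f(x)z>0\}$. Using Fubini's theorem and a countable dense set of test functions, we get
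\[
\operatorname{div}(\chi_z\,J_z\nabla f)=0\quad\text{on }O,\qquad\text{for almost every }z\in Z.
\]
This equation involves only derivatives along $P_z$. It says that, on almost every plane $\Pi$ parallel to $P_z$, the form $\chi_z\,df$ is closed on $\Pi\cap O$. That set contains the annulus $\{x\in\Pi:f(x)>\min_\Pi f\}$, on which $t=f$ and the polar angle $\theta$ about a minimum point are locally bi-Lipschitz coordinates. Locally $\chi_z\,dt=d\psi$ with $\psi$ Lipschitz, so $\psi$ and hence $\chi_z$ do not depend on $\theta$. Therefore, for almost every $z$ and almost every $\Pi$,
\begin{equation}\label{level}
\chi_z\text{ agrees almost everywhere on the annulus with a function of }f .
\end{equation}

Suppose now that some $u'\in\partial f(b)$ has $u'(z)<0$. Then there are points of differentiability $b'$, arbitrarily near $b$, with $\nabla f(b')z<0$. Since $a$ does not minimize $f$ on $a+P_z$, the plane $b'+P_z$ contains a point $a'$ near $a$ with $f(a')=f(b')$. By upper semicontinuity there are neighbourhoods $A$ of $a'$ and $A'$ of $b'$ such that, for all $z'$ near $z$, we have $\chi_{z'}=1$ almost everywhere on $A$ and $\chi_{z'}=0$ almost everywhere on $A'$. In every plane parallel to $P_{z'}$ that passes close to $a'$, all level curves of $f$ with value close to $f(a')$ meet both $A$ and $A'$. This contradicts \eqref{level}.

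\medskip
By Alexandrov's theorem \cite[Chapter 14]{villani}, at Lebesgue-almost every point $a$ we have
\begin{equation}\label{alex}
\partial f(a+y)=u+Hy+o(|y|)\qquad(y\to0),
\end{equation}
where $u=\nabla f(a)$ and the symmetric form $H$ is the Lebesgue density of $\nabla^2f$ at $a$. Let $\mathcal A$ be the set of such points at which, in addition, either $H=0$ or $(u,H/\operatorname{tr}H)$ is a bend. It has full measure.

\medskip
\noindent\emph{Step 2. Let $a\in\mathcal A$, $u=\nabla f(a)$ and $z\in Z$. If $u(z)=0$ and $u|_{P_z}\neq0$, then $C=\{b\in a+P_z:f(b)=f(a)\}$ is an ellipse.}

Since $u|_{P_z}\neq0$, the set $C$ is the boundary of a planar convex body. By \eqref{max}, $Hz$ is a multiple of $u$ on $N_z$. So there are $\lambda\in\R$ and a linear combination $Q$ of the $M_i$ such that
\[
Hz=\lambda u+Qz\qquad\text{on }N.
\]
Fix $b\in C$ and $\zeta\in N$, and put $z_t=z+t\zeta$. The plane $b+P_{z_t}$ passes within $O(t)$ of $a$, and it contains a direction along which $f$ has slope bounded away from zero near $a$. So it contains a point $a_t=a+O(t)$ with $f(a_t)=f(a)$. We have $a_t-a\in N$ and $u(a_t-a)=o(t)$. From $Q(z_t,b-a_t)=0=Q(z,b-a)$ we get
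\[
Q(z,a_t-a)=t\,Q(\zeta,b-a)+O(t^2).
\]
Put $A_b=u+Q(b-a,\cdot)$. By \eqref{alex}, uniformly over $v\in\partial f(a_t)$,
\[
v(z_t)=t\,u(\zeta)+H(z,a_t-a)+o(t)=t\,A_b(\zeta)+o(t).
\]

Let $u'\in\partial f(b)$. If $A_b(\zeta)>0$, then Step 1, applied to $z_t$, $a_t$ and $b$, gives $t\,u'(z+t\zeta)\geq0$ for all small $t$ of either sign. Hence $u'(z)=0$ and $u'(\zeta)\geq0$. So $u'$ is nonnegative on $\{\zeta\in N:A_b(\zeta)>0\}$. Since $u'|_{P_z}\neq0$, it follows that $A_b$ is a multiple of $u'$ on $N$, possibly zero. In particular, $A_b$ annihilates the tangent to $C$ at $b$ whenever that tangent exists.

But $A_b$ is the differential at $b$ of the polynomial $x\mapsto u(x-a)+\frac12Q(x-a,x-a)$. This polynomial is therefore constant on the Lipschitz curve $C$, and it is not constant on $a+P_z$. So the closed convex curve $C$ lies in a conic, and it is an ellipse.

\medskip
\noindent\emph{Step 3. The curve $S\cap P$ is an ellipse.}

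Take $a_0\in S\cap P$. By Step 1 with $b=-a_0$, the values at $z_0$ of the members of $\partial f(a_0)$ are neither all positive nor all negative. So some $u\in\partial f(a_0)$ has $u(z_0)=0$. By (R2), applied to the span of $a_0$ and $z_0$, we may take $u$ to be an extreme point of $B^*$, and hence of $\partial f(a_0)$. Then $u$ is a limit of gradients $v_n=\nabla f(a_n)$ with $a_n\in\mathcal A$ and $a_n\to a_0$. Put
\[
z_n=z_0-\frac{v_n(z_0)}{v_n(a_0)}\,a_0 .
\]
Then $z_n\to z_0$ in $N$, $v_n(z_n)=0$, and $v_n|_{P_{z_n}}\neq0$ for large $n$. By Step 2, the sets $\{x\in a_n+P_{z_n}:f(x)\leq f(a_n)\}$ are bounded by ellipses. They converge to the unit ball of $P$, so $P$ is Euclidean.
\end{proof}

The equality case of the Main Theorem needs one more argument, in which the radius is allowed to vary.

\begin{prop}\label{p6}
If $d\geq3$, the norm is smooth, and $\vcdim(\cB_X)\leq d+1$, then $X$ is Euclidean.
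\end{prop}

\begin{proof}
The function $f$ is of class $C^1$ away from the origin. For $0<\|z\|<1$ let
\[
\Gamma_z=\{x:f(x+z)=f(x-z)=1\}.
\]
This set is symmetric about the origin and disjoint from $\R z$. It meets every open half-plane bounded by $\R z$: along the arc $f(x-z)=1$ in that half-plane, $f(x+z)$ passes from $1+2\|z\|$ to $|1-2\|z\||<1$. For $x\in\Gamma_z$, the minimum of $f$ on $x+\R z$ is attained between $x-z$ and $x+z$. Thus
\begin{equation}\label{chord}
\min_{x+\R z}f\geq f(x)-\|z\|,\qquad 1\geq f(x)\geq\nabla f(x\pm z)\,x\geq1-\|z\|>0 .
\end{equation}

\medskip
\noindent\emph{Step 1. For all sufficiently small $z\neq0$, the function $f$ is constant on $\Gamma_z$.}

Suppose this fails along a sequence $z_n\to0$. We may assume that $z_n/\|z_n\|\to\omega$. Choose affinely independent functionals $u_1,\dots,u_d$ of norm one that vanish at $\omega$, and points $y_i\in S$ with $u_i(y_i)=1$. Choose $x_{i,n}\in\Gamma_{z_n}\cap(\R_{>0}y_i+\R z_n)$. Along a subsequence, $x_{i,n}$ tends to a point $x_i\in S$ of the form $\alpha y_i+\beta\omega$ with $\alpha\geq0$. The minimum of $f$ on $x_i+\R\omega$ is $\alpha$, and by \eqref{chord} it is also $1$. Hence $u_i(x_i)=1$, that is, $\nabla f(x_i)=u_i$.

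Fix $\tau\in X^*$ with $\tau(\omega)=1$, and put
\[
\Theta_n(c,r)=\big(f(x_{1,n}+c)-r,\ \dots,\ f(x_{d,n}+c)-r,\ \tau(c)\big).
\]
Near $(0,1)$ these maps converge in $C^1$ to a map that vanishes at $(0,1)$. Its derivative there is invertible, because the $u_i$ are an affine basis of the annihilator of $\omega$. So there is a neighbourhood of $(0,1)$, invariant under $c\mapsto-c$, which $\Theta_n$ maps diffeomorphically onto a set containing a fixed neighbourhood of $0$, for all large $n$. The arc
\[
(c(t),r(t))=\Theta_n^{-1}(0,\dots,0,t),\qquad |t|\leq\tau(z_n),
\]
joins $(-z_n,1)$ to $(z_n,1)$, and its velocity tends uniformly to $(\omega,0)$ as $n\to\infty$. Fix a large $n$.

We claim that $f(x+c(t))=r(t)$ for all $x\in\Gamma_{z_n}$ and all $t$. Suppose this fails for some $x$ and $t_0$. By \eqref{chord}, for a suitable $\lambda$ near $1$ the function $f(\lambda x+c(t))-r(t)$ has one strict sign at both ends of the arc, and the opposite sign at $t_0$. For $x'=r(t_0)\omega-c(t_0)$, the function $f(x'+c(t))-r(t)$ vanishes at $t_0$ and has derivative close to $1$ along the whole arc. These two functions are thus sign-independent on the arc. Since $\Theta_n$ is a diffeomorphism, small moves away from the arc give its first $d$ components arbitrary signs. So $x_{1,n},\dots,x_{d,n},\lambda x,x'$ are $d+2$ shattered points, which is impossible. This proves the claim.

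Applying the claim to the points $-x_{i,n}$ gives $\Theta_n(-c(0),r(0))=0$, so $c(0)=0$. Hence $f=r(0)$ on $\Gamma_{z_n}$, contrary to the choice of $z_n$.

\medskip
\noindent\emph{Step 2. If $z$ is small and $S$ contains no segment parallel to $z$, then $\Gamma_z$ lies in a hyperplane through the origin.}

In a half-plane bounded by $\R z$, the length of the chord of the unit ball parallel to $z$ is a concave function of its distance from $\R z$. It falls from $2$ to $0$, so it equals $2\|z\|$ exactly once. Thus the compact set $\Gamma_z$ meets each half-plane exactly once. It is therefore homeomorphic to a sphere of dimension $d-2\geq1$, and so is connected.

Let $x\in\Gamma_z$ and $u_\pm=\nabla f(x\pm z)$. We have $u_+\neq u_-$, since otherwise $[x-z,x+z]\subset S$, and $u_+\neq-u_-$ by \eqref{chord}. So $u_+$ and $u_-$ are linearly independent. Hence $\Gamma_z$ is a $C^1$ manifold, and near $(x,z)$ the set $\{(x',z'):x'\in\Gamma_{z'}\}$ is a $C^1$ manifold on which the projection to $z'$ is a submersion. Let $\varrho(z')$ be the value of $f$ on $\Gamma_{z'}$. Then $\varrho$ is $C^1$ near $z$, and $f(x')-\varrho(z')$ vanishes on this manifold. So there are multipliers $\alpha,\beta$ with
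\[
\nabla f(x)=\alpha u_++\beta u_-,\qquad -\nabla\varrho(z)=\alpha u_+-\beta u_- .
\]
The first equation gives $(\alpha,\beta)\neq(0,0)$. The second then shows that $\nabla\varrho(z)$ is nonzero and annihilates the tangent space $\ker u_+\cap\ker u_-$ of $\Gamma_z$ at $x$. This functional does not depend on $x$, so it is constant on $\Gamma_z$. By symmetry the constant is zero.

\medskip
To conclude, let $Y_z$ be the hyperplane given by Step 2. Since $\Gamma_z$ meets every half-plane bounded by $\R z$, we have $z\notin Y_z$, and every ray of $Y_z$ from the origin meets $\Gamma_z$. By \eqref{chord},
\[
f(y+tz)\geq\Big(1-\frac{\|z\|}{1-\|z\|}\Big)f(y)\qquad(y\in Y_z,\ t\in\R).
\]
The directions of the segments in the boundary of a convex body form a null set \cite{elr}. Given $\omega\in S$, we can therefore let $z\to0$ through vectors as in Step 2, with $z/\|z\|\to\omega$. In the limit we obtain a hyperplane $Y$ such that $\|y+t\omega\|\geq\|y\|$ for all $y\in Y$ and $t\in\R$. By Blaschke's theorem, in the form proved by James \cite{james}, a normed space of dimension at least three in which every $\omega\in S$ admits such a hyperplane is Euclidean.
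\end{proof}

The results stated in the introduction now follow.

\begin{proof}[Proof of the Main Theorem]
(1) The inequality is \eqref{gain} with $L=X$ and $\gamma=0$, and Euclidean spaces attain it \cite{dudley}. Let $d\geq3$. By Proposition \ref{p6}, it remains to show that a norm that is not smooth has $\vcdim(\cB_X)\geq d+2$. For such a norm some face $G=\partial f(x)$ has two distinct extreme points $v_1,v_2$, and they are linearly independent. Extend them to a basis $v_1,\dots,v_d$ of $X^*$ consisting of extreme points. By Proposition \ref{p1}(b), three members of $\cH$ are sign-independent on $\bigcap_{i\geq3}\ker v_i$. Proposition \ref{p1}(a) gives $\vcdim(\cB_X)\geq3+(d-2)+1$.

(2) Put $s=k+2$, take $L$ and $\gamma$ from Proposition \ref{p2}, and let $m$ be the largest size of a system in $L$. We claim that
\begin{equation}\label{budget}
\gamma+m\leq k+1 .
\end{equation}
If $m=0$, this follows from \eqref{gain}. Otherwise, apply Proposition \ref{p4} to a subsystem of size $\min(m,s)$. It gives $\gamma+\min(m,s)\leq k+1<s$, so the minimum is $m$ and \eqref{budget} holds. By Proposition \ref{p5},
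\[
d-e(X)\leq\codim L+2m\leq s\gamma+2m\leq(k+2)(k+1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}]
We may assume that $\vcdim(\cB_X)=d+k$ is finite. Repeat the preceding argument, choosing $L$ with $\codim L=2\gamma$. By \eqref{budget} and Proposition \ref{p5}, we get $d-e(X)\leq2\gamma+2m\leq2k+2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
Proposition \ref{p2} gives a $2$-rich subspace $L$ of gain $\gamma$ and codimension $2\gamma$. There are only finitely many extreme points, so (R2) forces $\dim L\leq1$. Hence $\gamma=\lfloor d/2\rfloor$, and $L\neq\{0\}$ when $d$ is odd. The result follows from \eqref{gain}.
\end{proof}

\section{Final remarks}

Theorem \ref{thmA} gives the right order of growth for every value of $e(X)$. Let $X=\ell_2^n\oplus_\infty\ell_\infty^{d-n}$ with $1\leq n\leq d$, which is piecewise smooth. A subspace of dimension greater than $n$ contains a nonzero vector with no $\ell_2^n$ component, near which the norm is piecewise linear. So $e(X)=n$. Given a shattered set, pick from it a lowest and a highest point in each of the last $d-n$ coordinates. A ball containing these points can exclude another point of the set only through its Euclidean factor. By Dudley's theorem, $\vcdim(\cB_X)\leq2(d-n)+n+1$. Together with Theorem \ref{thmA}, this proves the following.

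\begin{prop}
Among piecewise smooth spaces of dimension $d$ with $e(X)=n$, the least value of $\vcdim(\cB_X)-d$ lies between $\frac12(d-n)-1$ and $d-n+1$.
\end{prop}

The proofs of Theorem \ref{thmA} and of part 2 of the Main Theorem use balls of a single radius. Both statements therefore hold for the smaller class of translates of the unit ball. Since $\|x-c\|$ is symmetric in $x$ and $c$, they also bound from below the size of the largest independent family of translates, in the sense of \cite{grunbaum}.

We do not know whether the quadratic bound in the Main Theorem can be replaced by a linear one for all norms. The only loss occurs in Proposition \ref{p2}, where a face with no suitable edge may use up many dimensions and gain a single point. It is natural to ask whether $\vcdim(\cB_X)\geq\lfloor(3d+2-e(X))/2\rfloor$ for every $X$. This bound would be attained both by $\ell_2^d$ and by $\ell_\infty^d$.

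\end{document}
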